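# EXACT MINIMAX EXPONENTS FOR TIME-VARYING LEADERBOARDS WHEN THE COMPARISON GRAPH IS NEVER CONNECTED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leaderboards are often built from bilateral series, or from items that are absent for long periods, so the comparison graph may be disconnected at every time. We determine the minimax rate of the dynamic Bradley–Terry (BT) model in this regime. Finite smoothness permits no consistent estimation across a gap, so we work with analytic ability curves. For every finite schedule of series, every pair $i,j$ and every time $t$, the minimax squared error is $n^{-\alpha_{ij}(t)+o(1)}$. The exponents are the least solution of an obstacle problem that couples transitivity between items with continuation in complex time. One penalized likelihood estimator attains all these rates within a logarithmic power, without knowing the smoothness and under outcome-dependent matchmaking. The main tool is a sharp two-constants theorem for vector-valued functions. We solve the obstacle problem for temporary absences and for the standard round robin with an odd number of teams, and we find asymptotically optimal bilateral timetables. On some schedules the minimax exponent is close to one, while extrapolating each pair separately and adding along paths gives an exponent close to zero.

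## 1 INTRODUCTION

How accurately can two items be compared at a time when no chain of games links them? Anonymous (2027) raised this question for cricket and language-model leaderboards, and proposed a global basis expansion of the abilities in the BT model (Bradley & Terry, 1952). Their explicit rates require a restricted eigenvalue $\kappa_n$ of the design to decay at most polynomially in the basis dimension. This fails when an item is absent for a fixed interval, as in their simulations: $\kappa_n$ is then zero for fine splines and exponentially small for polynomials.

The difficulty is intrinsic. If no game crosses some cut of the items near time $t$, adding a smooth bump to the abilities on one side leaves the law of the data unchanged. No estimator is then consistent over a Sobolev or Hölder ball. Recovery in a gap needs a class without bumps, and the standard such class is the analytic one.

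For a single analytic curve, the rate is governed by harmonic measure. In a network, information about a pair also arrives through other items at other times, and different routes can reinforce one another. We determine exactly how they combine.

**Our Contributions** Our main result is the minimax exponent of every contrast at every time, for any finite schedule of series (Theorem 1). The series may overlap and may have polynomially different sizes. Two rules give valid error bounds: contrasts may be added at a common time, and one contrast may be continued analytically. We prove that these rules, applied repeatedly in the complex plane, are complete. No estimator improves on their limit.

Second, a penalized likelihood estimator with a data-driven penalty is minimax within a factor $\log^8 n$, for all pairs and times at once (Theorem 2). Fixtures may depend on earlier results. For analytic abilities, this answers the questions on tuning and dependent schedules left open by Anonymous (2027).

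Third, we compute the exponents. If every window of length $P$ connects the items, the leaderboard is estimable with at least the worst-case exponent of a single pair that meets once every $P$ time units, whatever the number of items. This is exact when each window is a spanning tree (Theorem 4), and such timetables are asymptotically optimal (Corollary 3).

**Related Work on Dynamic BT Models** Bong et al. (2020), Karlé & Tyagi (2023) and Tian et al. (2024) analyze local smoothing under finite smoothness. Their bounds can vanish only if shrinking time windows connect the items. Gaussian-process and interpolation models fill gaps (Maystre et al., 2019; Krese & Štrumbelj, 2021), but have no minimax theory there. In the static model, accuracy on general graphs is described by effective resistance (Hendrickx et al., 2019; Han et al., 2026). We know of no earlier minimax rate for a comparison network that stays disconnected over fixed intervals.

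**Related Work on Analytic Continuation** For two items, our exponent is that of the classical two-constants theorem. Scalar stability estimates and algorithms are given by Miller (1970), Demanet & Townsend (2019) and Trefethen (2020). Minimax extrapolation is also studied in *Extrapolation beyond overlap* (2027). The reduction of a risk to a modulus of continuity follows Donoho (1994).

Our proof borrows three further ideas. Turning linear relations into inequalities between subharmonic limits is the method of Eremenko & Sodin (1992). Common bases for two non-Archimedean norms go back to Goldman & Iwahori (1963). Combining sup-convolution with Alexandrov's theorem is standard for viscosity solutions (Crandall et al., 1992). The new step is Lemma 1, which yields the sharp vector-valued exponent. Its closest relative known to us is the result of Eremenko et al. (1992) on minima of subharmonic functions.

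## 2 METHODOLOGY

There are $J$ items with centered abilities $\beta(t)\in\mathbb R^J$, so $\mathbf 1^\top\beta(t)=0$. The time set $\mathcal T$ is $[0,1]$ or, for periodic abilities, $\mathbb R/\mathbb Z$. Write $d_{ij}=e_i-e_j$ and $\Delta_{ij}=d_{ij}^\top\beta$, and let $|\cdot|$ be the Euclidean norm.

A *schedule* is a list of $R$ *series*. Series $k$ has a pair $b_k=d_{i_kj_k}$, a closed interval $E_k\subset\mathcal T$ of positive length, and a size exponent $\gamma_k\in(0,1]$. It will receive about $n^{\gamma_k}$ games. Both $J$ and the schedule are fixed as $n\to\infty$.

For game $\ell=1,\dots,n$, a matchmaking rule picks a series $k_\ell$ and a time $t_\ell\in E_{k_\ell}$, using earlier games and independent randomness. Given these, the outcome $Y_\ell$ is Bernoulli with log odds $\eta_\ell(\beta)=b_{k_\ell}^\top\beta(t_\ell)$. The negative log likelihood is
$$\mathcal L(\beta)=\sum_{\ell=1}^n\big[\log\{1+e^{\eta_\ell(\beta)}\}-Y_\ell\,\eta_\ell(\beta)\big].$$

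**Analytic abilities** For $r>0$, we use the following domains and bases.

- On $[0,1]$, let $\Omega_r=\{(1+\cos w)/2:|\operatorname{Im}w|<r\}$. Let $\phi_m(t)$ be the $m$th Chebyshev polynomial evaluated at $2t-1$, and put $\nu_m=m$.
- On $\mathbb R/\mathbb Z$, let $\Omega_r=\{|\operatorname{Im}z|<r\}/\mathbb Z$. Let $\phi_0,\phi_1,\dots$ be $1,\cos2\pi t,\sin2\pi t,\cos4\pi t,\dots$, and let $\nu_m$ be the angular frequency of $\phi_m$.

Fix $\rho,B>0$ and put $\Omega=\Omega_\rho$. The class $\mathcal F$ consists of the centered real trajectories that extend holomorphically to $\Omega$ with $|\beta|\le B$. In both cases $m\le\nu_m\le2\pi m$ and $|\phi_m|\le e^{r\nu_m}$ on $\Omega_r$. Each $\beta\in\mathcal F$ has an expansion $\sum_m\theta_m\phi_m$ with $|\theta_m|\le2Be^{-\rho\nu_m}$.

**Estimator and tuning** Let $M=\lceil\log^2n\rceil$ and $\beta_\theta=\sum_{m<M}\theta_m\phi_m$, with centered $\theta_m\in\mathbb R^J$. Define
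$$(\hat\theta,\hat r)\in\operatorname*{argmin}_{\theta,\ r\in\{1/M,\,2/M,\dots,M\}}\Big\{\mathcal L(\beta_\theta)+\sum_{m<M}e^{2r\nu_m}|\theta_m|^2+\frac{\log^5n}{r}\Big\}.\tag{1}$$
Let $\hat\beta(t)$ be the projection of $\beta_{\hat\theta}(t)$ onto the ball of radius $\log^4n$, and let $\hat\Delta_{ij}=d_{ij}^\top\hat\beta$. For each $r$, (1) is a strictly convex problem of the form proposed by Anonymous (2027). The estimator uses none of $\rho$, $B$, $E_k$ or $\gamma_k$.

## 3 STATISTICAL PROPERTIES

We first define the exponents and then show that they give the minimax rates. All proofs are in the Appendix.

Let $X=\{b\in\mathbb Q^J:\mathbf 1^\top b=0\}$ be the space of rational contrasts. A family of functions $\alpha_b:\Omega\to[0,1]$, indexed by $b\in X\setminus\{0\}$, is *admissible* if it obeys three rules.

- **(D) Data.** $\alpha_{b_k}\ge\gamma_k$ on $E_k$.
- **(T) Transitivity.** $\alpha_b\ge\min(\alpha_{b'},\alpha_{b''})$ whenever $b\in\operatorname{span}(b',b'')$.
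- **(C) Continuation.** Each $\alpha_b$ is superharmonic.

For a finite union $A\subset\mathcal T$ of nondegenerate closed intervals, let $\omega(z,A)$ be its harmonic measure. This is the continuous function that equals one on $A$, vanishes on $\partial\Omega$, and is harmonic elsewhere. Equivalently, it is the probability that Brownian motion from $z$ hits $A$ before $\partial\Omega$.

**Proposition 1 (Exponents).** *There is a least admissible family. It is the increasing limit of the following iteration. Start from $\alpha_b^0=\max\{\gamma_k\omega(\cdot,E_k):b_k=b\}$, with $\max\emptyset=0$. Let $\alpha_b^{m+1}$ be the least superharmonic majorant of*
$$\sup\{\min(\alpha^m_{b'},\alpha^m_{b''}):b\in\operatorname{span}(b',b'')\}.$$

From now on $\alpha$ denotes this least family. Put $\alpha_{ij}=\alpha_{d_{ij}}$ and $\alpha_*=\min_{i\ne j}\min_{t\in\mathcal T}\alpha_{ij}(t)$. The minimum is attained, by lower semicontinuity. Our only design condition says that each series is spread over its interval.

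**(A1)** There is a constant $C_0$ such that, for all large $n$ and every $\beta\in\mathcal F$, the following holds with probability at least $1-1/n$. Each series $k$ has at most $C_0n^{\gamma_k}$ games, and every subinterval of $E_k$ of length $\log^{-3}n$ contains at least $n^{\gamma_k}/(C_0\log^3n)$ of them.

Independent sampling from densities bounded below on the $E_k$ satisfies (A1) with all $\gamma_k=1$. We make no connectivity or eigenvalue assumption. Let $\mathcal A(h)=\int_{\mathcal T}|h(t)|^2dt$.

**Theorem 1 (Minimax rates).** *Under (A1), for every $i\ne j$ and $t\in\mathcal T$,*
$$\mathcal R_n(i,j,t):=\inf_{\tilde\Delta}\sup_{\beta\in\mathcal F}\mathbb E\{\tilde\Delta-\Delta_{ij}(t)\}^2=n^{-\alpha_{ij}(t)+o(1)}.$$
*For the full trajectories, $\inf_{\tilde\beta}\sup_{\beta\in\mathcal F}\mathbb E\,\mathcal A(\tilde\beta-\beta)=n^{-\alpha_*+o(1)}$.*

**Theorem 2 (Adaptation).** *Under (A1), there is a constant $C$ such that, for all large $n$ and all $i\ne j$ and $t$,*
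$$\sup_{\beta\in\mathcal F}\mathbb E\{\hat\Delta_{ij}(t)-\Delta_{ij}(t)\}^2\le C(\log n)^8\,\mathcal R_n(i,j,t).$$
*Moreover, $\sup_{\beta\in\mathcal F}\mathbb E\,\mathcal A(\hat\beta-\beta)=n^{-\alpha_*+o(1)}$.*

The time $t$ may lie inside an absence or after the last game. Both theorems rest on a deterministic result. For a centered holomorphic $h:\Omega\to\mathbb C^J$ and $N>0$, define
$$\|h\|_N=\max\Big\{\sup_\Omega|h|,\ \max_k e^{N\gamma_k}\sup_{E_k}|b_k^\top h|\Big\},\qquad m_N(b,z)=\sup_{\|h\|_N\le1}|b^\top h(z)|.$$

**Theorem 3 (Vector two-constants theorem).** *For every $b\in X\setminus\{0\}$ and $z\in\Omega$,*
$$\lim_{N\to\infty}N^{-1}\log m_N(b,z)=-\alpha_b(z).$$
*Also, $\limsup N^{-1}\log m_N(b,z_N)\le-\alpha_b(z)$ whenever $z_N\to z$.*

The difficult direction is the lower bound on $m_N$. Extremal functions chosen separately for each pair do not sum to zero around the cycles of the graph, so they do not define abilities. The theorem shows that (T) captures the whole cost of these constraints.

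**Corollary 1.** *We have $\alpha_{ij}(t)>0$ if and only if a path of series joins $i$ and $j$, at whatever times. We have $\alpha_{ij}(t)=1$ if and only if some such path has $t\in E_k$ and $\gamma_k=1$ for all its series.*

Thus connectivity over the whole record gives a polynomial rate at every time. A nearly parametric rate requires connectivity at the time of interest.

**Remark 1.** The proofs of Theorems 1–3 work for any finitely many real design vectors $b_k$, with $\mathbb Q$ replaced by the countable field that their entries generate. They therefore cover the varying-coefficient model of Anonymous (2027) when the covariates take finitely many values.

## 4 APPLICATIONS TO COMPARISON SCHEDULES

Throughout this section all $\gamma_k=1$.

### 4.1 Temporary absences

Let $V(t)=\operatorname{span}\{b_k:t\in E_k\}$ be the space of contrasts observed at time $t$.

**Corollary 2.** *Suppose $X$ has a basis $x_1,\dots,x_{J-1}$ such that each $V(t)$ is spanned by a subset of it. Put $A_m=\{t:x_m\in V(t)\}$. Then, for $b=\sum_mc_mx_m$,*
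$$\alpha_b=\min_{m:\,c_m\ne0}\omega(\cdot,A_m).$$

For example, suppose item 1 is always present and the items present at each time are connected. The basis $\{d_{i1}\}$ gives
$$\alpha_{ij}(t)=\min\{\omega(t,A_i),\omega(t,A_j)\},$$
where $A_i$ is the set of times at which item $i$ plays.

In general, one cannot restrict the three rules to pairwise contrasts.

**Proposition 2 (Four teams).** *Let the rounds $\{12,34\}$, $\{13,24\}$ and $\{14,23\}$ occupy disjoint time sets $T_1,T_2,T_3$. Then*
$$\alpha_{12}=\min\{\omega(\cdot,T_1\cup T_2),\ \omega(\cdot,T_1\cup T_3)\}.$$
*For suitable $T_1,T_2,T_3$, some family indexed only by pairs obeys (D), (T) and (C), and is strictly smaller than $\alpha_{12}$ at a real time.*

### 4.2 Round robins and bilateral series

Take periodic time, and let every series have length $L$. Repeat the schedule along $\mathbb R$, and let $t_k$ denote the midpoints. Fix $P$ with $L<P\le1$. Call the schedule *$P$-connected* if, for every $t$, the series with midpoints in $[t,t+P)$ connect all items. Call it *$P$-tight* if they always form a spanning tree.

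Let $r_{ij}(t)$ be the least $r$ such that the series with $|t_k-t|\le r$ connect $i$ to $j$. Let $F$ be the harmonic measure of $[-L/2,L/2]+P\mathbb Z$ in the strip $|\operatorname{Im}z|<\rho$. It does not depend on $J$.

**Theorem 4 (Windows and spanning trees).**

*(a) For a $P$-connected schedule, $\alpha_{ij}(t)\ge F(r_{ij}(t))$. If also $\pi\rho\ge P$, then*
$$\alpha_*\ge F(P/2)\ge\frac{\pi\rho/P-1}{\pi\rho/P-1+\log\{4P/(\pi L)\}}.$$

*(b) For a $P$-tight schedule, $\alpha_{ij}(t)=F(r_{ij}(t))$ for all $i\ne j$ and $t$.*

*(c) For any schedule, suppose some partition of the items into $p\ge2$ groups has at most $\tau(p-1)$ series per period between different groups. If $0<e\pi\tau L<2$, then*
$$\alpha_*\le\frac{\pi\rho\tau}{\pi\rho\tau+\log\{2/(e\pi\tau L)\}}.$$

The least $\tau$ for which such a partition exists is the fractional spanning-tree packing number of the fixture list (Tutte, 1961; Nash-Williams, 1961).

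Part (b) solves the standard circle-method round robin for odd $J$. Round $q$ has midpoint $q/J$ and pairs distinct $i,j$ with $i+j\equiv q\pmod J$. Two consecutive rounds contain $J-1$ series. They connect all teams, because their two reflections compose to a shift by one. The schedule is therefore $(2/J)$-tight.

The theorem also identifies the best way to schedule one series at a time. Below, the limit in $J$ is taken after the limit in $n$.

**Corollary 3 (Optimal timetables).** *Fill the period with $K(J-1)$ consecutive series of equal length. Fix $\rho$, and let $J\to\infty$ with $\pi\rho K/\log J\to\xi\in(0,\infty)$. Then*
$$\max_{\text{timetables}}\alpha_*\longrightarrow\frac{\xi}{1+\xi},$$
*and every sequence of $(1/K)$-tight timetables attains this limit.*

*For some of these timetables, there are $i,j,t$ at which the path exponent*
$$\max_{\text{paths from }i\text{ to }j}\ \min_{e\in\text{path}}\omega(t,A_e)$$
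*is $O(\log\log J/\log J)$. Here $A_e$ is the set of times at which pair $e$ plays.*

The path exponent is the guarantee obtained by estimating each pair's curve from its own games and adding along the best path. For large $\xi$ and $J$, joint fitting raises the exponent from nearly zero to nearly one.

## 5 DISCUSSION

With analytic abilities, the minimax exponents of a dynamic leaderboard are generated by transitivity and analytic continuation, and one penalized fit attains them all. This quantifies the benefit of global pooling on disconnected schedules.

The results have limits. They keep $J$ fixed and let the number of games in each series grow, and we give no rate for the $o(1)$ in Theorem 1. Analyticity cannot be checked inside a gap, although some assumption that excludes bumps is unavoidable there. Bounds that are uniform in $J$, and a finite algorithm with certified error for the general obstacle problem, remain open.

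## APPENDIX A: PROOFS

We allow $-\infty$ as a subharmonic function. Besides the maximum principle, we use the following standard facts. For the first two see Ransford (1995, Chapters 2–4), and for the third see Evans & Gariepy (1992, Sections 6.3–6.4).

**(F1)** Decreasing limits of subharmonic functions are subharmonic. So is the upper semicontinuous regularization of the supremum of a subharmonic family that is locally uniformly bounded above.

**(F2)** The function $\omega(\cdot,A)$ is superharmonic. A nonnegative superharmonic function on $\Omega$ that is at least $\gamma$ on $A$ is at least $\gamma\,\omega(\cdot,A)$ everywhere.

**(F3)** If $f+C|z|^2$ is convex, then $f$ has a second-order Taylor expansion almost everywhere. Its distributional Laplacian is a measure with nonnegative singular part, and with density equal to the Laplacian of that expansion.

Consider a sequence of values $N\to\infty$ and holomorphic functions $f_N$ that are locally bounded by $e^{O(N)}$. Define
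$$U[f](z)=\inf_{N_0,\,\delta>0}\ \sup_{N\ge N_0,\ |\zeta-z|<\delta}N^{-1}\log|f_N(\zeta)|.$$
By (F1), $U[f]$ is subharmonic. For constants $c,c'$,
$$U[cf+c'g]\le\max(U[f],U[g]).\tag{2}$$

### A.1 Proofs of Proposition 1 and Corollary 1

Inductively, the supremum in the iteration is lower semicontinuous, takes values in $[0,1]$, and is at least $\alpha_b^m$. Take the infimum of its superharmonic majorants and regularize it from below. The result is superharmonic by (F1), and it still majorizes the lower semicontinuous obstacle. So the least majorant exists.

The increasing limit obeys (D), (T) and (C). Any admissible family dominates $\alpha^0$ by (F2), and dominates each $\alpha^m$ by induction. This proves Proposition 1.

Along a path of series from $i$ to $j$, rule (T) gives $\alpha_{ij}(t)\ge\min_k\gamma_k\omega(t,E_k)$. This proves both "if" statements of Corollary 1.

For the converses, let $S$ be a set of items. Let $\psi:\Omega\to[0,1]$ be superharmonic, with $\psi\ge\gamma_k$ on $E_k$ for each series between $S$ and its complement. The family equal to $\psi$ when $b^\top\mathbf 1_S\ne0$, and to one otherwise, is admissible.

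If no path joins $i$ and $j$, take the component $S$ of $i$ and $\psi=0$. For the second converse, let $S$ be the component of $i$ under the series with $t\in E_k$ and $\gamma_k=1$. Let $A$ be the union of the intervals of the crossing series with $\gamma_k=1$, and let $\gamma'\in[0,1)$ bound all size exponents below one. Take $\psi=\gamma'+(1-\gamma')\omega(\cdot,A)$. Since $t\notin A$, we have $\psi(t)<1$. ∎

### A.2 A subharmonic pairing

A *gauge* is a real function $b\mapsto u_b$ on $X\setminus\{0\}$ such that $u_b\le\max(u_{b'},u_{b''})$ whenever $b\in\operatorname{span}(b',b'')$. Its sublevel sets, with zero added, form a flag of subspaces. A basis $\mathbf x=(x_i)$ of $X$ is *adapted* to $u$ if each of these subspaces is spanned by part of the basis. In that case
$$u_b=\max_{i:\,c_i\ne0}u_{x_i}\quad\text{for }b=\textstyle\sum_ic_ix_i.\tag{3}$$
Any two flags in a finite-dimensional space have a common adapted basis, by the Bruhat decomposition. Let $(x_i^*)\subset X$ be the dual basis under the dot product, so that $c_i=b^\top x_i^*$.

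A *subharmonic gauge* on an open set $O\subset\mathbb C$ is a uniformly bounded family of subharmonic functions $u_b$ that forms a gauge at each point.

**Lemma 1.** *Let $u$ and $a$ be subharmonic gauges on $O$. Put*
$$w_{\mathbf x}=\max_i(u_{x_i}+a_{x_i^*}),\qquad w=\inf_{\mathbf x}w_{\mathbf x},$$
*where the infimum is over all bases of $X$. Then $w(z)=w_{\mathbf x}(z)$ whenever $\mathbf x$ is adapted to $u(z)$, and $w$ is subharmonic.*

*Proof.* Fix $z$. Let $\mathbf x$ be adapted to $u(z)$, and let $\mathbf y$ be any basis. Since $x_i^*=\sum_j(y_j^\top x_i^*)y_j^*$, some $j$ has $y_j^\top x_i^*\ne0$ and $a_{x_i^*}\le a_{y_j^*}$. For this $j$, (3) gives $u_{x_i}\le u_{y_j}$. Hence $w_{\mathbf x}(z)\le w_{\mathbf y}(z)$, which proves the first claim.

For the second claim, fix a disc $D$ with closure in $O$. Define
$$u_b^\delta(z)=\sup_{\zeta\in O}\{u_b(\zeta)-|\zeta-z|^2/\delta\},$$
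and define $a^\delta$ in the same way. Both are gauges at each point, and $u_b^\delta+|z|^2/\delta$ is convex.

By uniform boundedness, for small $\delta$ and $z\in D$ the supremum may be restricted to $|\zeta-z|\le r$, where $r>0$ is fixed and smaller than the distance from $D$ to the complement of $O$. So on $D$, the function $u_b^\delta$ is a continuous supremum of subharmonic translates, and is subharmonic. Upper semicontinuity gives $u_b^\delta\downarrow u_b$ as $\delta\downarrow0$. The same statements hold for $a^\delta$.

The corresponding functions $w^\delta$ decrease to $w$, because the infima over $\delta$ and $\mathbf x$ commute. By (F1), it suffices to show that $w^\delta$ is subharmonic on $D$.

Put $q(z)=2|z|^2/\delta$. Each $w^\delta_{\mathbf x}$ is subharmonic, and each $w^\delta_{\mathbf x}+q$ is convex. Given $z_1,z_2\in D$, choose a basis $\mathbf x$ adapted to both $u^\delta(z_1)$ and $u^\delta(z_2)$. The convex function $w^\delta_{\mathbf x}+q$ dominates $w^\delta+q$ and equals it at both points. Therefore $w^\delta+q$ is convex.

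There are countably many bases, and the relatively closed sets $\{w^\delta=w^\delta_{\mathbf x}\}$ cover $D$. By (F3), almost every point is a density point of one of these sets at which both functions have second-order expansions. The two expansions agree at such a point. That of $w^\delta_{\mathbf x}$ has nonnegative Laplacian, by the submean inequality. By (F3) again, the distributional Laplacian of the continuous function $w^\delta$ is nonnegative. ∎

### A.3 Proof of Theorem 3

In the periodic case, map $\Omega$ onto an annulus by $z\mapsto e^{2\pi\mathrm iz}$. In both cases $\Omega$ is then a bounded plane domain with smooth boundary, and each $E_k$ is a compact subset. We argue along an arbitrary sequence $N\to\infty$.

**Upper bound.** Choose $h_N$ with $\|h_N\|_N\le1$ and $|b^\top h_N(z_N)|\ge m_N(b,z_N)/2$. For $c\in X\setminus\{0\}$, put $\tilde\alpha_c=\min(1,-U[c^\top h])$. This family takes values in $[0,1]$. It obeys (C), and it obeys (T) by (2).

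Fact (F2) gives
$$-N^{-1}\log\big(|b_k^\top h_N|/\sqrt2\big)\ge\gamma_k\,\omega(\cdot,E_k).$$
Since $\omega$ is continuous, (D) follows. Hence $\tilde\alpha\ge\alpha$, and
$$\limsup N^{-1}\log m_N(b,z_N)\le U[b^\top h](z)\le-\alpha_b(z).$$

**Lower bound.** Fix $b$ and $z_0$, and write $m_N=m_N(b,z_0)$. Constant functions give $m_N\ge|b|e^{-N}/\sqrt2$, and clearly $m_N\le|b|$. Pass to a subsequence along which $-N^{-1}\log m_N\to\mu\in[0,1]$. We must show that $\mu\le\alpha_b(z_0)$.

*Step 1: duality.* The map $h\mapsto\big(h,(e^{N\gamma_k}b_k^\top h|_{E_k})_k\big)$ embeds the norm $\|\cdot\|_N$ isometrically in a product of sup-norm spaces. By the Hahn–Banach and Riesz theorems, there are complex measures $\lambda_{k,N}$ on $E_k$, of total variation at most $e^{N\gamma_k}$, such that
$$\Big|\frac{b^\top h(z_0)}{m_N}-\sum_k\int b_k^\top h\,d\lambda_{k,N}\Big|\le\sup_\Omega|h|\tag{4}$$
for all bounded centered holomorphic $h$. Define
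$$g_{k,N}(z)=\int\frac{z_0-z}{\zeta-z}\,d\lambda_{k,N}(\zeta).$$
Off $E_k$, this function is holomorphic and $U[g_k]\le\gamma_k$. It vanishes at $z_0$ if $z_0\notin E_k$.

For a set $I$ of series, define on $O_I=\mathbb C\setminus\bigcup_{k\notin I}E_k$
$$H^I_N=\frac b{m_N}-\sum_{k\notin I}g_{k,N}\,b_k,\qquad a^I_v=\max\big(U[v^\top H^I],0\big)\quad(v\in X\setminus\{0\}).$$
By (2), $a^I$ is a subharmonic gauge with values in $[0,1]$.

*Step 2: boundary values.* For $z\notin\overline\Omega$, apply (4) to $h(\zeta)=v(z_0-z)/(\zeta-z)$. This gives
$$|v^\top H_N^\emptyset(z)|\le\frac{|v|\,|z_0-z|}{\operatorname{dist}(z,\Omega)}.$$
So $a_v^\emptyset=0$ outside $\overline\Omega$.

The function $a_v^\emptyset$ is subharmonic near each $\zeta\in\partial\Omega$, and asymptotically half of a small disc about $\zeta$ lies outside $\overline\Omega$. The area submean inequality and upper semicontinuity give $a_v^\emptyset(\zeta)\le a_v^\emptyset(\zeta)/2$. Thus $a_v^\emptyset(\zeta)=0$, and $a_v^\emptyset(z)\to0$ as $z\to\zeta$.

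*Step 3: gluing across the series.* The family $u=-\alpha$ is a subharmonic gauge on $\Omega$. Let $w^I$ be its pairing with $a^I$. By Lemma 1, $w^I$ is subharmonic on $\Omega\cap O_I$. Put $I(z)=\{k:z\in E_k\}$, fix $\varepsilon>0$, and define
$$W(z)=\max\{w^{I(z)}(z),\varepsilon\}.$$
We claim that $W$ is subharmonic on $\Omega$.

Fix $z_1$ and put $I=I(z_1)$. For $z$ near $z_1$, we have $I':=I(z)\subset I$. By (D) and upper semicontinuity, we also have $u_{b_k}(z)\le-\gamma_k+\varepsilon$ for all $k\in I$.

Take a basis $\mathbf x$ adapted to $u(z)$. It computes both $w^I(z)$ and $w^{I'}(z)$. We have
$$x_i^{*\top}(H_N^I-H_N^{I'})=\sum_{k\in I\setminus I'}(b_k^\top x_i^*)\,g_{k,N}.$$
Whenever $b_k^\top x_i^*\ne0$, (3) gives $u_{x_i}(z)\le u_{b_k}(z)$, and so $u_{x_i}(z)+U[g_k](z)\le\varepsilon$. Applying (2) in both directions yields
$$\max\{w^I(z),\varepsilon\}=\max\{w^{I'}(z),\varepsilon\}.$$
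Hence $W=\max(w^I,\varepsilon)$ near $z_1$, which proves the claim.

*Step 4: the maximum principle.* Since $u\le0$, we have $w^\emptyset\le\max_ia^\emptyset_{x_i^*}$ for any fixed basis. By Step 2, $W\to\varepsilon$ at $\partial\Omega$. So $W\le\varepsilon$ on $\Omega$, and letting $\varepsilon\downarrow0$ gives $w^{I(z_0)}(z_0)\le0$.

Take $\mathbf x$ adapted to $u(z_0)$. By (3), some $i$ has $b^\top x_i^*\ne0$ and $u_{x_i}(z_0)=-\alpha_b(z_0)$. Since $H_N^{I(z_0)}(z_0)=b/m_N$, we have $a_{x_i^*}^{I(z_0)}(z_0)\ge\mu$. Therefore
$$\mu-\alpha_b(z_0)\le w^{I(z_0)}(z_0)\le0.\qquad∎$$

### A.4 Proofs of Theorems 1 and 2

Put $N=\frac12\log n$. Constants may depend on $J,\rho,B,C_0$ and the schedule, but not on $n,\beta,i,j$ or $t$.

**Lemma 2.** *Let $E\subset\mathcal T$ be a fixed closed interval of positive length. For large $n$ and every holomorphic $f$ with $|f|\le n$ on $\Omega$, there is a subinterval of $E$ of length $\log^{-3}n$ on which $|f|\ge\frac12\sup_E|f|-3/n$.*

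*Proof.* Split $E$ into equal pieces of fixed length, so short that the disc about each midpoint with radius eight half-lengths lies in $\Omega$. In the periodic case, use the lifted strip. Take a piece on which $|f|$ attains $\sup_E|f|$.

By Cauchy's estimates, the Taylor polynomial $p$ of degree $\lceil\log n\rceil$ approximates $f$ on this piece within $2n\cdot8^{-\log n}\le2/n$. Markov's inequality gives $\sup|p'|\le C\log^2n\,\sup|p|$ there. So $|p|\ge\frac12\sup|p|$ on a subinterval of length $\log^{-3}n$ containing its maximizer. ∎

**Lower bounds.** Choose $h$ with $\|h\|_N\le1$ such that $d_{ij}^\top h(t)$ is real and at least $m_N(d_{ij},t)/2$. Replacing $h(z)$ by $\{h(z)+\overline{h(\bar z)}\}/2$ preserves these properties and makes $h$ real on $\mathcal T$.

Compare $\beta=0$ with $\beta=ch$, where $0<c\le B$. The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their log odds. The matchmaking rule is the same under both hypotheses. The chain rule and (A1) therefore give
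$$\mathrm{KL}\le\frac{c^2}8\,\mathbb E_0\sum_\ell\eta_\ell(h)^2\le\frac{c^2}8(C_0R+2).$$
The term 2 accounts for the failure event in (A1). For a small constant $c$, Le Cam's two-point bound gives
$$\mathcal R_n(i,j,t)\ge c'\,m_N(d_{ij},t)^2.\tag{5}$$

The same two hypotheses bound the integrated minimax risk below by $c'\mathcal A(h)$. Choose $i,j,t$ attaining $\alpha_*$. Theorem 3 and Lemma 2, applied to $d_{ij}^\top h$, give $\mathcal A(h)\ge n^{-\alpha_*-o(1)}$.

**Upper bounds.** Let $\beta\in\mathcal F$ be the truth, and put
$$S(\theta)=\sum_\ell\min\{\eta_\ell(\beta_\theta-\beta)^2,1\}.$$
The true log odds are bounded. So the Hellinger affinity between the two laws of game $\ell$ is at most $\exp[-c\min\{\eta_\ell(\beta_\theta-\beta)^2,1\}]$. Conditioning successively on the games gives, for each fixed $\theta$,
$$\mathbb E\exp\big[cS(\theta)-\tfrac12\{\mathcal L(\beta_\theta)-\mathcal L(\beta)\}\big]\le1.$$

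The ball $|\theta|\le n$ has an $n^{-2}$-net of size $e^{O(\log^3n)}$. Moving to the nearest net point changes $\mathcal L$ and $S$ by $o(1)$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$\mathcal L(\beta_\theta)-\mathcal L(\beta)\ge2cS(\theta)-C\log^3n\quad\text{for all }|\theta|\le n.\tag{6}$$
Work on the event where both (6) and the bounds in (A1) hold. Comparison with $(\theta,r)=(0,1)$ in (1) shows that $|\hat\theta|\le n$.

Now compare with the first $M$ true coefficients and a grid point $r\in(\rho-1/M,\rho]$. The truncation error is $O(e^{-\rho M})$, so it changes $\mathcal L$ by $o(1)$. The quadratic penalty is at most $4B^2M$. Together with (6), this gives
$$2cS(\hat\theta)+\sum_{m<M}e^{2\hat r\nu_m}|\hat\theta_m|^2+\frac{\log^5n}{\hat r}\le\frac{\log^5n}\rho+C\log^3n.$$

Hence $\hat r\ge\rho-C/M$, and so $e^{\rho\nu_m}\le Ce^{\hat r\nu_m}$ for $m<M$. By Cauchy–Schwarz, $h=\beta_{\hat\theta}-\beta$ satisfies $\sup_\Omega|h|\le C\log^{7/2}n$. In particular, the projection defining $\hat\beta$ is inactive for large $n$.

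We also have $S(\hat\theta)\le C\log^5n$. By (A1), each subinterval of $E_k$ of length $\log^{-3}n$ then contains a point where $|b_k^\top h|^2\le Cn^{-\gamma_k}\log^8n$. Lemma 2 extends this bound to all of $E_k$. Thus $\|h\|_N\le C\log^4n$.

The complementary event has probability at most $2/n$, and the squared error on it is $O(\log^8n)$. Since $m_N(d_{ij},t)^2\ge1/n$, we conclude that
$$\mathbb E\{\hat\Delta_{ij}(t)-\Delta_{ij}(t)\}^2\le C(\log n)^8\,m_N(d_{ij},t)^2.\tag{7}$$

Equations (5) and (7), with Theorem 3, prove the pointwise claims. The second part of Theorem 3 and compactness give $\sup_{i,j,t}m_N(d_{ij},t)^2\le n^{-\alpha_*+o(1)}$. Finally, $|h|^2=J^{-1}\sum_{i<j}(h_i-h_j)^2$ for real centered $h$, so integrating (7) proves the remaining claims. ∎

### A.5 Proofs of Corollary 2 and Proposition 2

The space $V(t)$ is the sum of its values just before and just after $t$. So each $A_m$ is a finite union of nondegenerate closed intervals. The family displayed in Corollary 2 obeys (D), (T) and (C). Conversely, (D) and (T) force $\alpha_{x_m}=1$ on $A_m$. Then (F2) and (T) give the reverse inequality. This proves Corollary 2.

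For Proposition 2, take
$$x_1=(1,1,-1,-1),\quad x_2=(1,-1,1,-1),\quad x_3=(1,-1,-1,1).$$
Round $m$ observes the span of the two vectors other than $x_m$. Let $\omega_m$ be the harmonic measure of the other two rounds. Since $d_{12}$ and $d_{34}$ equal $(x_2\pm x_3)/2$, Corollary 2 gives $\alpha_{12}=\alpha_{34}=\min(\omega_2,\omega_3)$. The other four pairs have exponent $\min(\omega_1,\omega_2)$ or $\min(\omega_1,\omega_3)$.

On $[0,1]$, take $T_2=[0,0.1]$, $T_3=[0.9,1]$ and $T_1=[0.2,0.5-\delta]\cup[0.5+\delta,0.8]$. At $t=1/2$, symmetry gives $\omega_2=\omega_3$. This common value tends to one as $\delta\downarrow0$, so it exceeds $\omega_1$ for small $\delta$.

On a small disc about $1/2$, the functions $\omega_2$ and $\omega_3$ are harmonic and agree at the center. They are not identical there, since unique continuation would contradict their different values on $T_2$. Their minimum is therefore not harmonic on the disc.

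Replace $\alpha_{12}$ and $\alpha_{34}$ on this disc by the harmonic extension of their boundary values. This preserves (C) and (D), and strictly lowers the value at $1/2$. If the disc is small enough, the new function still exceeds $\omega_1$, which is the exponent of the other four pairs there. Every triangle contains two of those pairs, so (T) for pairs is preserved. ∎

### A.6 Proofs of Theorem 4 and Corollary 3

Write $z=s+\mathrm iy$. The function $F$ is even and $P$-periodic in $s$.

It is also nonincreasing in $s\in[0,P/2]$. To see this, fix $c\in(0,P/2)$ and consider $F(z)-F(2c-\bar z)$ on the rectangle $c-P/2<s<c$, $|y|<\rho$. There, $2c-s$ is no closer to $P\mathbb Z$ than $s$ is. The difference is thus nonnegative on the slits and harmonic off them. It vanishes on the boundary of the rectangle, so it is nonnegative throughout. Taking $c$ midway between two given values of $s$ proves monotonicity.

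**Part (a).** Call series $k$ *near* $z$ if $|s-t_k|\le P/2$. Define the 1-periodic function
$$W(z)=\max_{k\text{ near }z}\{F(z-t_k)-\alpha_{b_k}(z)\}.$$
We claim that, in a neighborhood of any $z_0=s_0+\mathrm iy_0$, the maximum may be taken over the fixed set of series near $z_0$.

Only series with $t_k=s_0\pm P/2$ can cease to be near. Suppose $t_k=s_0-P/2$ and $s$ is slightly larger than $s_0$. By $P$-connectivity, $b_k$ is in the span of the $b_l$ with $t_l\in(s_0-P/2,s_0+P/2]$. By (T), one of these has $\alpha_{b_l}(z)\le\alpha_{b_k}(z)$. Also $|s-t_l|\le P/2-(s-s_0)$, so $F(z-t_l)\ge F(z-t_k)$. Term $k$ is therefore dominated by a series near $z$. The other endpoint is symmetric, and the claim follows.

In this neighborhood, each term is upper semicontinuous, subharmonic off $E_k$, and nonpositive on $E_k$. Its positive part is thus subharmonic, and so is $\max(W,0)$. The latter tends to zero at the edges of the strip, so $W\le0$.

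Hence $\alpha_{b_k}(t)\ge F(t-t_k)$ whenever $|t-t_k|\le P/2$. Since $r_{ij}(t)\le P/2$, rule (T) and monotonicity give $\alpha_{ij}(t)\ge F(r_{ij}(t))\ge F(P/2)$.

For the explicit bound, let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|$ be the Green function of $\mathbb C\setminus[-1,1]$. For $|\zeta|\ge1$, it satisfies $\operatorname{arccosh}|\zeta|\le g(\zeta)\le\log(3|\zeta|)$. Put
$$G(z)=g\Big(\frac{\sin(\pi z/P)}{\sin\{\pi L/(2P)\}}\Big).\tag{8}$$
This function vanishes on the slits and is harmonic elsewhere. Moreover,
$$G_0:=G(P/2)=\log\cot\frac{\pi L}{4P}\le\log\frac{4P}{\pi L}.$$

Let $a=\pi\rho/P\ge1$. On the edges of the strip, $|\sin(\pi z/P)|\ge\sinh a\ge e^{a-1}$. Since $\operatorname{arccosh}(\lambda x)\ge\log\lambda+\operatorname{arccosh}x$ for $\lambda,x\ge1$, we have $G\ge a-1+G_0$ there. The maximum principle gives $F\ge1-G/(a-1+G_0)$. Evaluating at $P/2$ completes (a).

**Part (b).** Let $r_b(s)$ be the least $r$ with $b\in\operatorname{span}\{b_k:|t_k-s|\le r\}$. Put $\tilde\alpha_b(s+\mathrm iy)=F(r_b(s)+\mathrm iy)$. This family is 1-periodic and obeys (D) and (T). By part (a) and minimality of $\alpha$, it remains to check (C).

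Fix $s_0$. The series with midpoints in $[s_0-P/2,s_0+P/2)$ form a basis of $X$. Let $\Sigma$ be the support of $b$ in this basis. For $s$ near $s_0$, the series with midpoints in the interior of the window are closer to $s$ than all others.

If these interior series span $b$, then $r_b(s)=\max_{k\in\Sigma}|s-t_k|$. Otherwise $\Sigma$ contains a series at the left endpoint. By tightness, the series at either endpoint complete the interior ones to a spanning tree. So $r_b(s)$ is the distance from $s$ to the nearer endpoint.

In both cases, $r_b(s)=\max_{k\in\Sigma}\operatorname{dist}(s,t_k+P\mathbb Z)$. Locally, therefore, $\tilde\alpha_b(z)=\min_{k\in\Sigma}F(z-t_k)$, which is superharmonic.

**Part (c).** For an integer $m$, let $D=\lceil\tau m/2\rceil$. Consider the centered real vector trigonometric polynomials $h$ of degree at most $D$ whose coordinates agree within each group. They form a space of dimension $(p-1)(2D+1)>\tau(p-1)m$. So some nonzero $h$ has $b_k^\top h$ vanishing to order $m$ at $t_k$ for every crossing series. For the other series, $b_k^\top h\equiv0$.

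Normalize so that $\max_{t,i,j}|h_i(t)-h_j(t)|=1$, and put $\lambda=\log\{2/(e\pi\tau L)\}$. Bernstein's inequalities and Taylor's theorem give
$$\sup_\Omega|h|\le\sqrt J\,e^{2\pi\rho D},\qquad\sup_{E_k}|b_k^\top h|\le\frac{(\pi DL)^m}{m!}\le e^{-m\lambda+O(1)}.$$
With $N=m(\pi\rho\tau+\lambda)$, it follows that $\|h\|_N\le e^{m\pi\rho\tau+O(1)}$. Hence $\sup_{i,j,t}m_N(d_{ij},t)\ge e^{-m\pi\rho\tau-O(1)}$. By Theorem 3 and compactness, this supremum is at most $e^{-N\alpha_*+o(N)}$. Letting $m\to\infty$ proves (c). ∎

**Corollary 3.** Here $L=1/\{K(J-1)\}$. Apply (c) to the partition into singletons, with $\tau=K$. For tight timetables, apply (a) with $P=1/K$. Both bounds tend to $\xi/(1+\xi)$.

To construct a tight timetable, make $K$ passes. In pass $q$, the items $i=2,\dots,J$ in turn play opponent $1+\{q\bmod(i-1)\}$. Any $J-1$ cyclically consecutive series join each $i\ge2$ to one smaller item, so they form a spanning tree.

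For large $J$ we have $K\le J-1$, so item $J$ meets each opponent at most once. Choose $t$ halfway between two consecutive midpoints of its series. Then $|\sin\pi(t-t_k)|\ge1/K$ for every series $k$ involving item $J$.

Use (8) with $P=1$, and write $\varsigma=\sin(\pi L/2)$. We have $G(t-t_k)\ge\log\{1/(K\varsigma)\}$, while $G\le G_1:=\log\{3\cosh(\pi\rho)/\varsigma\}$ on the edges of the strip. The maximum principle gives
$$\omega(t,E_k)\le1-\frac{G(t-t_k)}{G_1}\le\frac{\log\{3K\cosh(\pi\rho)\}}{G_1}=O\Big(\frac{\log\log J}{\log J}\Big).$$
Every path from item $J$ begins with one of these pairs, which proves the last claim. ∎
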